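# The Price of a Missing Pure Child: Computational Limits of Estimating Latent Variable Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Independent Noise (GIN) condition identifies the causal order of latent variables when every set of $k$ latent variables has $2k$ pure children. Later work showed that fewer children suffice for identifiability. In this paper, we show that $2k$ is nevertheless essentially optimal for efficient algorithms. We consider orienting one latent edge whose $k$ latent confounders have $2k-d$ pure children, with a parameter $K$ controlling moments, conditioning and non-Gaussianity. For every $d$, $K^{O(1)}$ samples determine the direction. However, for $d\ge4$ and $K\ge k^5$ the statistical query cost is $K^{\Theta(d)}$, so it is polynomial only when boundedly many children are missing. Moreover, any polynomial-time algorithm for $d=\lceil k^{\epsilon}\rceil$ would yield a polynomial-time quantum algorithm for worst-case lattice problems. We further show that the problem is hard even with all $2k$ children if the non-Gaussianity can be detected in the data but not in the surrogate variable of GIN.

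## 1 Introduction

Measurement models allow causal relations between latent variables to be learned from their observed children. Covariance constraints can locate the latent variables (Silva et al., 2006), but they often leave causal directions open. For non-Gaussian data without latent variables, directions follow from the independence of regression residuals (Shimizu et al., 2011). Cai et al. (2019) extended this idea to scalar latent variables, and Xie et al. (2020, 2024) extended it to latent sets through the GIN condition. GIN computes a *surrogate variable* from a cross-covariance matrix and tests it for independence. To make this possible, the Linear Non-Gaussian Latent Variable Model (LiNGLaM) of Xie et al. (2020) gives every latent set twice as many pure children as it has members.

This assumption is not needed for identifiability. Much of the causal order is identifiable with one child per latent variable (Zhang et al., 2018), and general identifiability and equivalence results are available (Adams et al., 2021; Dai et al., 2026). Closest to our work, Dai et al. (2022) observed that GIN is limited by its use of covariances, and proposed to consider all linear combinations instead. These results do not give polynomial-time guarantees. Such guarantees exist for overcomplete independent component analysis (Goyal et al., 2014), but their exponent grows with the order of the first sizeable cumulant. Lower bounds for that problem, such as those of Xiao et al. (2026), concern sample size. To our knowledge, no computational lower bound in terms of pure children was known.

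Can an efficient algorithm, then, do what GIN does with fewer children? We find that, in the worst case, it cannot. Each missing child leaves one coordinate of the surrogate undetermined by the covariance matrix, and the noise can conceal these coordinates from efficient algorithms.

We make three contributions.

1. We prove that $d$ missing children force statistical query cost $K^{\Omega(d)}$, and make orientation as hard as Continuous Learning With Errors (CLWE) in dimension $d-3$.
2. We prove that, with no child missing, it is hard to exploit non-Gaussianity outside the surrogate.
3. We give an algorithm that uses polynomially many samples and matches both query bounds up to the constant in the exponent.

Hiding a non-Gaussian direction in Gaussian-looking data is due to Diakonikolas et al. (2017). We take CLWE and the use of rejection sampling from Bruna et al. (2021). What is new is that the hidden direction is produced by *mutually independent* noise terms of a causal model and, in our main theorem, is the GIN surrogate itself. The algorithm differentiates the log characteristic function away from the origin, following Yeredor (2000) and Goyal et al. (2014).

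## 2 Problem Definition

We isolate one step of the ordering procedure of Xie et al. (2020, Proposition 4). The clusters and the earlier latent variables are known, and one edge remains to be oriented. Supplying this information only strengthens a lower bound.

**Definition 1 (Orientation model with deficit $d$).** Let $k\ge2$ and $0\le d\le k$. The latent variables are a vector $H\in\mathbb R^k$, which follows a linear acyclic model, and two scalars $L_1,L_2$. With $(c,e)=(1,2)$ or $(2,1)$ indexing cause and effect,
$$L_c=a^\top H+\varepsilon_c,\qquad L_e=\beta L_c+b^\top H+\varepsilon_e,\qquad \beta\neq0 .$$
The observed vector $\mathbf X$ consists of
$$P=AH+E_P\in\mathbb R^k,\qquad Q=A'H+E_Q\in\mathbb R^{k-d},$$
$$X_j=L_j+E_j,\qquad X_j'=\lambda_jL_j+E_j'\qquad(j=1,2),$$
where $A$ is invertible. The noise terms are mutually independent, centered and non-Gaussian. They need not share a law.

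Thus $H$ has $2k-d$ pure children. An algorithm *orients* a class of models if it outputs $(c,e)$ with probability at least $2/3$ on each of them.

Put $\mathbf Y=(P,X_c,X_e)$ and $\mathbf Z=(Q,X_c')$. The *surrogate* is
$$U=w^\top\mathbf X=X_e-\beta X_c-b^\top A^{-1}P .$$
It involves only $\varepsilon_e$ and the measurement errors of $\mathbf Y$, so it is independent of $\mathbf Z$. The GIN equation $\operatorname{Cov}(U,\mathbf Z)=0$ gives $k-d+1$ constraints on the $k+1$ free entries of $w$.

Finite-sample guarantees need quantitative assumptions. Write $\varphi_N$ for the characteristic function of $N$, and $\psi_N=\log\varphi_N$.

**Definition 2 (Regularity and visibility).** Let $K\ge k$. A model is *$K$-regular* if:

- **R1.** Every observed variable has sixth moment at most $K$. Also $\|w\|\le K$ and $|\beta|,|\lambda_e|\ge1/K$.
- **R2.** The matrix $\operatorname{Cov}(\mathbf Z,(P,X_c))$ has full row rank and smallest singular value at least $1/K$.

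It is *visible* if there is a frequency $t$ with $\|t\|\le K$ such that
$$|\varphi_{\mathbf X}(t)|\ge1/K\qquad\text{and}\qquad|\psi_{\varepsilon_e}'''(\nu)|\ge1/K,$$
where $\nu$ is the coefficient of $\varepsilon_e$ in $t^\top\mathbf X$. It is *surrogate-visible* if $t$ can be chosen as a multiple of $w$.

Visibility is a quantitative form of non-Gaussianity, and at $t=0$ it asks for skewness. If $\psi'''_{\varepsilon_e}$ vanished near $0$, then $\varepsilon_e$ would be Gaussian. Hence every $K$-regular model is surrogate-visible once $K$ is taken large enough.

We use two notions of hardness. A *statistical query* (SQ) algorithm (Kearns, 1998; Feldman et al., 2017) adaptively submits $q$ functions $f$ with values in $[-1,1]$. It receives each $\mathbb Ef(\mathbf X)$ up to an adversarial error $\eta$. Its *cost* is $q/\eta^2$.

The problem $\mathrm{CLWE}_s$ presents independent pairs $(y,z)$ with $y\sim\mathcal N(0,I_s)$. One must distinguish two cases:

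- *Null:* $z$ is uniform modulo $2\pi$ and independent of $y$.
- *Planted:* $z=\theta^\top y+\delta \bmod 2\pi$, with fresh $\delta\sim\mathcal N(0,\pi/8)$ and one secret $\theta$, uniform on the sphere of radius $2\sqrt{2\pi s}$.

Up to scaling, this is the problem of Bruna et al. (2021) with noise parameter $1/4$ and frequency parameter $2\sqrt s$. They prove that a polynomial-time distinguisher with non-negligible advantage yields a polynomial-time quantum algorithm for the worst-case shortest vector problem GapSVP, with approximation factor $\tilde O(s)$. Gupte et al. (2022) relate CLWE to ordinary LWE classically. Running times below count real arithmetic operations.

## 3 Missing Children and Their Implications in LiNGLaM

We first construct many models with the same covariance matrix. We then choose noise that separates them statistically but not computationally. Proofs are in the Supplementary Material.

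### 3.1 What the Covariance Matrix Leaves Open

**Example 1.** Let $\operatorname{Var}H=1$, $P=g^{-1/2}H+E$ and $L=g^{1/2}H+\varepsilon$, with $\operatorname{Var}E=3-1/g$ and $\operatorname{Var}\varepsilon=3-g$. The covariance matrix of $(P,L)$ does not depend on $g\in[\frac12,\frac32]$. Yet the combination that removes $H$ is $L-gP$.

To obtain the same effect for a latent set, define the $k\times k$ matrix
$$M_{pj}=\frac1{k\sin\big(\pi(p-j+\frac12)/k\big)},$$
and let $u_1^\top,u_2^\top$ be its first two rows. We use two designs, each given by a $(k-d)\times k$ matrix $C$ and an orthogonal matrix $R$.

- *Scalar design:* $C=[I_{k-d}\ \ 0]$ and $R=I$.
- *Dense design* (for $d\ge4$): $C$ consists of rows $3,\dots,k-d+2$ of $M$, and $R$ is generic.

**Lemma 1.** *The matrix $M$ is orthogonal, and all its square submatrices are invertible. In either direction, the entries of $r=u_e-u_c/4$ have magnitude at least $1/(4k)$. For $4\le d\le k$ and either design, there is a subspace $\mathcal S\subset\mathbb R^k$ of dimension $d-3$ such that, for $h\in\mathcal S$ and $j,j'\in\{1,2\}$,*
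$$C\operatorname{diag}(h)C^\top\text{ is diagonal},\qquad C\operatorname{diag}(h)u_j=0,\qquad u_j^\top\operatorname{diag}(h)u_{j'}=0 .$$

Take $h\in\mathcal S$ with $\|h\|_\infty\le\frac12$, or $h=0$ when $d=0$. Put $D=I+\operatorname{diag}(h)$ and
$$A=D^{-1/2}R,\quad A'=CD^{1/2}R,\quad a^\top=u_c^\top D^{1/2}R,\quad b^\top=r^\top D^{1/2}R,\quad\beta=\tfrac14,\quad\lambda_j=1.\tag{1}$$
The components of $H$ are independent and serve as their own noise terms. We assign the *base variances*
$$\operatorname{Var}E_{P,j}=3-D_{jj}^{-1},\qquad\operatorname{Var}E_{Q,j}=3-(CDC^\top)_{jj},\qquad\operatorname{Var}\varepsilon_e=\tfrac{15}{16},$$
and $1$ for every other noise term. All of them lie in $[\frac{15}{16},\frac52]$.

**Proposition 1.** *With the base variances, the covariance matrix $\Sigma$ of $\mathbf X$ depends on neither $h$ nor the causal direction. On $\mathbf Y$, the surrogate vector is $w=(-Dr,-\frac14,1)$. In the dense design, every child of $H$ has all of $H$ as parents, and any $k$ of their loading vectors are linearly independent.*

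The dense design therefore has a single $k$-dimensional latent set with loadings in general position. In the scalar design, $d$ latent variables have one child and the others have two.

### 3.2 Hiding a Frequency in Independent Noise

Fix $\tau\ge k^4$ and a secret $\theta\in\mathbb R^s$ with $\|\theta\|\le\tau/(5k)$. We define two families of models, each with a hidden frequency $t$ supported on $\mathbf Y$.

**Family I** ($4\le d\le k$, either design, $s=d-3$). Let the columns of $G$ be an orthonormal basis of $\{\operatorname{diag}(h)r:h\in\mathcal S\}$. Define $h$ by $\operatorname{diag}(h)r=G\theta/(\sqrt3\tau)$. Lemma 1 gives $\|h\|_\infty\le4/(5\sqrt3)<\frac12$. Put $t=\tau w$.

**Family II** ($d=0$, scalar design, $s=k$). Put $h=0$ and $G=I$. On $(P,X_c,X_e)$, put $t=(\tau^3\mathbf 1-\theta/\sqrt3,\ \tau,\ \tau^2)$.

In both families,
$$t^\top x=t_0^\top x-\theta^\top y(x),\qquad y(x)=G^\top x_P/\sqrt3,\tag{2}$$
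where $t_0$ does not depend on $\theta$.

Let $\nu_N$ be the coefficient of the noise term $N$ in $t^\top\mathbf X$, and call $N$ *active* if $\nu_N\ne0$. In Family I, the active terms are $\varepsilon_e$ and the measurement errors of $\mathbf Y$. In Family II, $H$ and $\varepsilon_c$ are active too. Let $J$ be the number of active terms other than $\varepsilon_e$, so that $J=k+2$ or $J=2k+3$. Let
$$F(x)=\sum_{|l|<J}(1-|l|/J)e^{ilx}\ge0$$
be the Fejér kernel. We give $N$ the density proportional to $f_N$ times the centered Gaussian density with its base variance, where
$$f_N(x)=\begin{cases}1+\frac12\cos(\nu_Nx)+\frac12\cos((\nu_N+1)x)&N=\varepsilon_e,\\ F(\nu_Nx)&N\ne\varepsilon_e\text{ active},\\ 1+\cos(\tau^4x)&N\text{ a measurement error outside }\mathbf Y,\\ 1+\cos(\tau^5x)&\text{otherwise.}\end{cases}$$

When the noise terms are mixed, these oscillations cancel in every direction except $t$. Let $p_\theta$ be the density of $\mathbf X$, and let $p_0^\Sigma$ be the density of $\mathcal N(0,\Sigma)$.

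**Proposition 2.** *Let $k$ be sufficiently large. For each family and direction, there is an efficiently computable function $B$, independent of $\theta$ and satisfying $|B|\le1/e$, such that*
$$\int\Big|\,p_\theta-\big(1+\operatorname{Re}[B\,e^{-i\theta^\top y}]\big)p_0^\Sigma\Big|\le e^{-\tau}.\tag{3}$$
*Family I is regular and surrogate-visible with $K=2\tau$. Family II is regular and visible with $K=\tau^4$. Every noise term has total variation distance at least $1/8$ from the Gaussian law of the same variance. These statements persist under sufficiently small perturbations of the nonzero coefficients.*

By the last sentence, the coefficients may be taken generic. The lower bounds therefore do not rest on exact cancellations.

### 3.3 Lower Bounds

**Theorem 1 (Missing children).** *Let $k$ be sufficiently large, $4\le d\le k$ and $K\ge k^5$. Consider the $K$-regular, surrogate-visible models with deficit $d$.*

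*(a) Every SQ algorithm that orients them has cost at least*
$$\frac16\Big(\frac K{10k^2}\Big)^{d-3}.$$

*(b) An algorithm that orients them in time $T$ from $n\le e^{K/4}$ samples solves $\mathrm{CLWE}_{d-3}$ with advantage at least $1/10$, in time $T+nK^{O(1)}$.*

*Both statements hold already for the graph of either design.*

Fix $0<\epsilon\le1$, and take $K=k^5$ and $d=\lceil k^\epsilon\rceil$. Then $2k$ children cannot be lowered to $2k-\lceil k^\epsilon\rceil$ by any polynomial-time method, unless GapSVP with factor $\tilde O(s)$ is in quantum polynomial time. For SQ algorithms, every unbounded deficit is superpolynomially costly, with no unproved assumption.

The next result concerns models that have all the children required by Xie et al. (2020).

**Theorem 2 (Non-Gaussianity outside the surrogate).** *Let $k$ be sufficiently large and $K\ge k^{16}$. Consider the $K$-regular, visible LiNGLaMs with $d=0$ in which every latent variable has two pure children of its own.*

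*(a) Every SQ algorithm that orients them has cost at least $\frac16\big(K^{1/4}/(5k^2)\big)^k$.*

*(b) An algorithm that orients them in time $T$ from $n\le\exp(K^{1/4}/2)$ samples solves $\mathrm{CLWE}_k$ with advantage at least $1/10$, in time $T+nK^{O(1)}$.*

## 4 A Surrogate-Based Algorithm That Matches the Lower Bounds

We now show that the obstacle is computational, since few samples always suffice. The algorithm lists candidates (Step 1) and searches them for a certificate of $L_1\to L_2$ (Step 2). Below, grids have mesh $K^{-C_0}$ for a sufficiently large absolute constant $C_0$.

### 4.1 Step 1: Listing Candidates

A *candidate* is a pair $(t,W)$, where $t$ is a frequency and $W$ is a linear combination of observed variables.

For surrogate-visible models, estimate
$$\Gamma=\operatorname{Cov}\big((Q,X_1'),(P,X_1)\big),\qquad\gamma=\operatorname{Cov}\big((Q,X_1'),X_2\big).$$
If the smallest singular value of $\hat\Gamma$ is below $1/(2K)$, return the empty list. Otherwise, let $\omega$ range over a grid in the $d$-dimensional set $\{\hat\Gamma\omega=\hat\gamma,\ \|\omega\|\le2K\}$, and put $W=X_2-\omega^\top(P,X_1)$. Pair $W$ with each multiple of its coefficient vector by a grid point of $[-K,K]$. When $d=0$, the only $W$ is the estimated GIN surrogate.

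For models that are merely visible, let both $t$ and the coefficients of $W$ range over a grid in the ball of radius $2K$.

### 4.2 Step 2: Testing the Causal Direction

Let $\kappa_t(V_1,V_2,V_3)$ be the third derivative of $\psi_{\mathbf X}$ at $t$ along the coefficient vectors of the linear combinations $V_1,V_2,V_3$. Define
$$\alpha(t,W)=|\kappa_t(X_2,X_2',W)|,\qquad\alpha_0(t,W)=\max_{V\in\{P_1,\dots,P_k,X_1\}}|\kappa_t(V,X_2',W)|.$$

**Lemma 2.** *Consider a $K$-regular model. If $L_1\to L_2$ and $t$ witnesses visibility, then $\alpha_0(t,U)=0$ and $\alpha(t,U)\ge K^{-2}$. If $L_2\to L_1$, then $\alpha(t,W)\le K^3\alpha_0(t,W)$ for every $W$ and every $t$ with $\varphi_{\mathbf X}(t)\ne0$.*

> **Algorithm 1: Orienting the latent edge**
>
> 1. List the candidates as in Step 1.
> 2. From fresh samples, estimate $\varphi_{\mathbf X}(t)$, $\alpha$ and $\alpha_0$ for every candidate.
> 3. If some candidate has $|\hat\varphi_{\mathbf X}(t)|\ge\frac1{2K}$, $\hat\alpha\ge\frac12K^{-2}$ and $\hat\alpha_0\le\frac1{10}K^{-5}$, return $L_1\to L_2$. Otherwise return $L_2\to L_1$.

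**Theorem 3.** *Algorithm 1 orients the $K$-regular, visible models from $K^{O(1)}$ samples. Its running time and SQ cost are $K^{O(d+1)}$ for surrogate-visible models, and $K^{O(k)}$ for visible models. All implied constants are absolute.*

For $K$ in the ranges of Theorems 1 and 2, we obtain the following picture.

| Models | Samples | Optimal SQ cost |
|---|---|---|
| surrogate-visible, $2k-O(1)$ children | $K^{O(1)}$ | $K^{O(1)}$ |
| surrogate-visible, $2k-d$ children, $d\ge4$ | $K^{O(1)}$ | $K^{\Theta(d)}$ |
| visible, $2k$ children | $K^{O(1)}$ | $K^{\Theta(k)}$ |

## 5 Discussion and Further Work

The lower bounds are worst-case statements about the noise. The hard noise laws depend on $k$, and their low-order cumulants are almost Gaussian. Some such feature is necessary. If $\varepsilon_e$ is noticeably skewed, we may take $t=0$, and finding $W$ becomes a linear program for every $d$. Fewer children can thus be paid for with stronger assumptions on the noise.

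The hard models are generic, but we claim no quantitative faithfulness for them. Theorem 3 needs none beyond R1 and R2, and it recovers the one direction in question rather than the whole graph. We have not determined the constants in the exponents. For algorithms outside the SQ model, the bounds are conditional, and their strength at small $d$ depends on the exact complexity of CLWE.

## 6 Conclusion

The double pure child assumption can be weakened substantially for identifiability, but hardly at all for efficient estimation with general non-Gaussian noise. With $2k$ children, the covariance matrix determines the surrogate. Beyond the first three, each missing child adds one dimension to a provably hard search for it.

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

Write $x_{pj}=\pi(p-j+\frac12)/k$ and $\Delta_p(h)=\sum_jh_j\cot x_{pj}$. The identity $\cot x-\cot x'=\sin(x'-x)/(\sin x\sin x')$ gives, for $p\ne p'$,
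$$(M\operatorname{diag}(h)M^\top)_{pp'}=\frac{\Delta_p(h)-\Delta_{p'}(h)}{k^2\sin(\pi(p'-p)/k)}.\tag{4}$$
We have $\Delta_p(\mathbf 1)=\sum_{l=0}^{k-1}\cot(\pi(l+\frac12)/k)=0$ by symmetry, so the rows of $M$ are orthogonal. They have unit length by the classical identity $\sum_{l=0}^{k-1}\csc^2(x+l\pi/k)=k^2\csc^2(kx)$, applied at $x=\pi/(2k)$.

Next, $1/\sin(x-x')=2ie^{i(x+x')}/(e^{2ix}-e^{2ix'})$. Up to nonzero row and column factors, $M$ is therefore a Cauchy matrix on $2k$ distinct nodes. Hence all its square submatrices are invertible.

Every $|\sin x_{pj}|$ is at least $\sin(\pi/2k)$, and $|\sin x_{1j}-\sin x_{2j}|\le2\sin(\pi/2k)$. So $|u_{1j}|$ and $|u_{2j}|$ are within a factor $3$ of each other. Both are at least $1/k$. This gives $|r_j|\ge|u_{ej}|/4\ge1/(4k)$.

For the scalar design, impose $h_1=\dots=h_{k-d}=0$ and the three equations $u_j^\top\operatorname{diag}(h)u_{j'}=0$. For the dense design, impose $\Delta_1(h)=\dots=\Delta_{k-d+2}(h)$ and the two equations $u_j^\top\operatorname{diag}(h)u_j=0$. By (4), the required identities then hold. In each case there are $k-d+3$ homogeneous linear equations, so the solution space contains a subspace of dimension $d-3$. ∎

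### A.2 Proof of Proposition 1

From (1), $L_c=u_c^\top D^{1/2}RH+\varepsilon_c$ and $L_e=u_e^\top D^{1/2}RH+\varepsilon_c/4+\varepsilon_e$. Lemma 1 gives
$$\operatorname{Cov}(P)=3I,\qquad\operatorname{Cov}(Q)=3I,\qquad\operatorname{Cov}(Q,P)=C,$$
$$\operatorname{Cov}(P,L_j)=u_j,\qquad\operatorname{Cov}(Q,L_j)=Cu_j,\qquad\operatorname{Var}L_j=2,\qquad\operatorname{Cov}(L_1,L_2)=\tfrac14 .$$
These quantities determine $\Sigma$. Also $b^\top A^{-1}=r^\top D$, which gives $w$.

Multiplying the loading matrix of $(P,Q)$ on the right by $R^\top D^{-1/2}$ gives $\binom{D^{-1}}{C}$. In the dense design, any $k$ rows of this matrix are independent, because all square submatrices of $C$ are invertible. A generic $R$ makes every loading nonzero. ∎

### A.3 Proof of Proposition 2

Call a quantity *negligible* if it is $\exp(-\Omega(\tau^{3/2}))$. Since $\tau\ge k^4$, this property survives multiplication by $\tau^{O(1)}e^{O(k\log k)}$. Let $\mathbb E_0$ denote expectation when all noise terms are Gaussian with their base variances.

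**Conditioning on $\mathbf X$.** Write $\mathbf X=V\Lambda+E$, where $\Lambda=(H,\varepsilon_c,\varepsilon_e)$ and $E$ collects the measurement errors. Let $\mathbf Y'=(Q,X_c',X_e')$. The rows of $V$ belonging to $\mathbf Y$ form
$$V_{\mathbf Y}=\begin{pmatrix}D^{-1/2}R&0&0\\u_c^\top D^{1/2}R&1&0\\u_e^\top D^{1/2}R&\frac14&1\end{pmatrix}.$$
To obtain $V_{\mathbf Y'}$, replace $D^{-1/2}$ by $D^{1/2}$ and multiply on the left by $\operatorname{diag}(C,1,1)$, which has orthonormal rows. The triangular matrices have bounded blocks, and their diagonal blocks have bounded inverses. So the singular values of $V_{\mathbf Y}$ and $V_{\mathbf Y'}$ lie between two positive absolute constants.

Under $\mathbb E_0$, the conditional law of $\Lambda$ given $\mathbf X$ is Gaussian with covariance
$$\Psi=\big(\operatorname{Cov}(\Lambda)^{-1}+V^\top\operatorname{Cov}(E)^{-1}V\big)^{-1}\succeq\Omega(1)\,I .$$
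For frequencies $\zeta,\xi$, put $\rho=\zeta-V^\top\xi$. Then $\zeta^\top\Lambda+\xi^\top E=\xi^\top\mathbf X+\rho^\top\Lambda$, and hence
$$\big|\mathbb E_0[e^{i(\zeta^\top\Lambda+\xi^\top E)}\mid\mathbf X]\big|=e^{-\rho^\top\Psi\rho/2}=e^{-\Omega(\|\rho\|^2)}.\tag{5}$$

Now
$$\frac{p_\theta}{p_0^\Sigma}=\frac{\mathbb E_0\big[\prod_Nf_N(N)\mid\mathbf X\big]}{\prod_N\mathbb E_0f_N(N)}.$$
Each $f_N$ has constant term $1$, and its nonzero frequencies have magnitude at least $\tau/(8k)$. So the denominator is $1$ up to a negligible error.

Expand the product in the numerator into terms of the form (5). The absolute values of their coefficients sum to at most $J^J2^{3k+6}=e^{O(k\log k)}$. Therefore the terms with $\|\rho\|=\Omega(\tau/k)$ are negligible in total, uniformly in $\mathbf X$.

**The terms that remain.** In any term, an active $N\ne\varepsilon_e$ has frequency $l_N\nu_N$ with $|l_N|<J$. The frequency of $\varepsilon_e$ is $l\nu_{\varepsilon_e}+\iota$, with $l\in\{0,\pm1\}$ and $\iota\in\{0,l\}$. We claim that $\|\rho\|=\Omega(\tau/k)$ unless all inactive frequencies are zero and every $l_N$ equals $l$.

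The active frequencies contribute $O(k^{3/2}\tau^3)=o(\tau^4)$ to $\|\rho\|$. If a frequency $\pm\tau^5$ occurs, the corresponding entry of $\rho$ has magnitude at least $\tau^5-O(\sqrt k\,\tau^4)$. If none does, but a frequency $\pm\tau^4$ occurs, then $\|V_{\mathbf Y'}^\top\xi_{\mathbf Y'}\|=\Omega(\tau^4)$, and so $\|\rho\|=\Omega(\tau^4)$. We may thus assume that all inactive frequencies are zero.

In Family I, $V_{\mathbf Y}^\top w$ is the unit vector $e_*$ of the coordinate $\varepsilon_e$. Indexing the entries of $w$ by the measurement errors of $\mathbf Y$, we get
$$\rho=\iota e_*+\tau V_{\mathbf Y}^\top\big((l-l_N)w_N\big)_N .$$
Since $|w_N|\ge1/(8k)$, the claim follows.

In Family II, the entries of $\rho$ are
$$\begin{aligned}\rho_{\varepsilon_e}&=(l-l_{E_e})\tau^2+\iota,\\ \rho_{\varepsilon_c}&=(l_{\varepsilon_c}-l_{E_e})\tau^2/4+(l_{\varepsilon_c}-l_{E_c})\tau,\\ \rho_{H_j}&=(l_{H_j}-l_{E_{P,j}})t_{P,j}+(l_{H_j}-l_{E_e})u_{ej}\tau^2+(l_{H_j}-l_{E_c})u_{cj}\tau .\end{aligned}$$
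The differences are integers of size $O(k)$. Also $t_{P,j}\ge\tau^3/2$ and $1/k\le|u_{cj}|,|u_{ej}|\le1$. So in each line the first nonzero difference dominates the rest of the line, and forces magnitude at least $\tau/(2k)$. If all differences vanish, then every $l_N$ equals $l$. This proves the claim.

**Summing the remaining terms.** The case $l=0$ contributes $1$. For $l=1$, we have $\xi=t$ and $\rho=\iota e_*$. Each of the two values of $\iota$ has coefficient $\mu/4$, where $\mu=(1-1/J)^J\in[\frac14,\frac1e]$. The case $l=-1$ gives the complex conjugates. Up to a uniformly negligible error,
$$\frac{p_\theta(x)}{p_0^\Sigma(x)}=1+\frac\mu2\operatorname{Re}\big[e^{it^\top x}(1+\chi(x))\big],\qquad\chi(x)=\mathbb E_0[e^{i\varepsilon_e}\mid\mathbf X=x].$$
The function $\chi$ is given by the Gaussian conditioning formula in terms of $\Sigma$, $\operatorname{Var}\varepsilon_e$ and $\operatorname{Cov}(\varepsilon_e,\mathbf X)$. The last vector equals $15/16$ at $X_e,X_e'$ and $0$ elsewhere. Hence $\chi$ does not depend on $\theta$. By (2), inequality (3) holds with $B(x)=\frac\mu2e^{it_0^\top x}(1+\chi(x))$.

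**Regularity.** Each $f_N$ is even, so the noise terms are centered. Their first six moments differ negligibly from the Gaussian ones. An observed variable combines noise terms with coefficients of $\ell_1$-norm $O(\sqrt k)$, so its sixth moment is $O(k^3)$. Also $\|w\|^2\le\frac94\cdot\frac{17}{16}+\frac{17}{16}<4$. This gives R1.

Up to a negligible error, the matrix in R2 equals
$$\operatorname{diag}(C,1)\begin{pmatrix}I&u_c\\u_c^\top&2\end{pmatrix}.$$
Its smallest singular value is at least $(3-\sqrt5)/2$, which gives R2.

**Visibility.** Put $v=15/16$. Up to negligible errors, $\varphi_N(\nu_N)=1-1/J$ for active $N\ne\varepsilon_e$. Likewise, for $|x|\le1$,
$$\varphi_{\varepsilon_e}(\nu_{\varepsilon_e}+x)=\tfrac14e^{-vx^2/2}\big(1+e^{v(x-1/2)}\big),$$
where the error is negligible together with its first three derivatives. Hence $|\varphi_{\mathbf X}(t)|=\prod_N|\varphi_N(\nu_N)|>1/16$. With $p=1/(1+e^{v/2})$, we have $v^3p(1-p)(1-2p)>0.04$, and this number is $\psi_{\varepsilon_e}'''(\nu_{\varepsilon_e})$ up to a negligible error. Finally, $\|t\|<2\tau$ in Family I and $\|t\|<\tau^4$ in Family II.

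Every $|\varphi_N|$ exceeds $1/3$ at the smallest positive frequency of $f_N$, where the Gaussian characteristic function is negligible. Characteristic functions differ by at most twice the total variation distance, so that distance is at least $1/8$.

**Perturbation.** The inequalities above hold with slack. The quantities in Definition 2 are continuous in the coefficients, where in Family I we keep $t=\tau w$. The density $p_\theta$ is continuous in $L^1$, because $E$ has a density. ∎

### A.4 Proof of Theorems 1 and 2

For Theorem 1, use Family I with $\tau=K/2$ and $s=d-3$. For Theorem 2, use Family II with $\tau=K^{1/4}$ and $s=k$. In both cases $\tau\ge k^4$. Under $p_0^\Sigma$ we have $y(\mathbf X)\sim\mathcal N(0,I_s)$, since $\operatorname{Cov}(P)=3I$.

**(a)** Let $\Theta$ consist of the vectors $\sqrt k\,m$ with $m\in\mathbb Z^s$ and $\|m\|_\infty\le\tau/(5k^2)$. All of them have norm at most $\tau/(5k)$, and $|\Theta|\ge(\tau/(5k^2))^s$. We show that the cost is at least $|\Theta|/6$. If $\eta<2e^{-\tau}$, then $\eta^{-2}>e^{2\tau}/4\ge|\Theta|$ already. So assume $\eta\ge2e^{-\tau}$.

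Fix a direction. In $L^2(p_0^\Sigma)$, the functions $e^{i\theta^\top y}$ with $\theta\in\Theta$ have Gram matrix $(e^{-\|\theta-\theta'\|^2/2})$. Its row sums are at most $(\sum_{l\in\mathbb Z}e^{-kl^2/2})^k\le2$, so its operator norm is at most $2$. For any query $f$, it follows that
$$\sum_{\theta\in\Theta}\big|\mathbb E_0[fBe^{-i\theta^\top y}]\big|^2\le2\,\mathbb E_0|fB|^2\le\tfrac12 .$$
At most $2/\eta^2$ summands exceed $\eta^2/4$. By (3), the answer $\mathbb E_0f$ is valid for every other $\theta$.

Now draw the direction and $\theta\in\Theta$ uniformly, and let the oracle answer $\mathbb E_0f$ whenever that answer is valid. Fix the algorithm's random choices, and consider its run on the answers $\mathbb E_0f$. This run does not depend on the direction, because $\Sigma$ does not. Its output is therefore wrong with probability $1/2$. Given that it is wrong, this run is the actual one for all but $2q/\eta^2$ values of $\theta$. The error probability is thus at least
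$$\frac12\Big(1-\frac{2q}{\eta^2|\Theta|}\Big).$$
For this to be at most $1/3$, we need $q/\eta^2\ge|\Theta|/6$.

**(b)** The CLWE secret has norm $2\sqrt{2\pi s}\le\tau/(5k)$, so it indexes a model in the family. Choose a direction uniformly, and take the corresponding $B$ and $y(\cdot)$. Given a pair $(y,z)$, draw $x$ from $\mathcal N(0,\Sigma)$ conditioned on $y(x)=y$. Keep $x$ with probability
$$\tfrac12\big(1+e^{\pi/16}\operatorname{Re}[B(x)e^{-iz}]\big).$$
This number lies in $[\frac14,\frac34]$, because $e^{\pi/16}/e<\frac12$. Before the selection, $x$ has law $\mathcal N(0,\Sigma)$.

In the planted case, $\mathbb E[e^{-iz}\mid x]=e^{-\pi/16}e^{-i\theta^\top y(x)}$. A kept point therefore has density proportional to $(1+\operatorname{Re}[Be^{-i\theta^\top y}])p_0^\Sigma$. By (3), its law is within $O(e^{-\tau})$ of $p_\theta$ in total variation.

In the null case, the conditional probability of keeping $x$ is exactly $1/2$. Kept points then have law $\mathcal N(0,\Sigma)$, whichever direction was chosen.

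Process $40n$ pairs. By Chernoff's bound, at least $n$ points are kept except with probability $1/50$. Run the orientation algorithm on the first $n$ of them, stopping it after time $T$. Answer "planted" exactly when enough points were kept and the output is the chosen direction.

In the null case, this answer has probability at most $1/2$. In the planted case, it has probability at least $\frac23-\frac1{50}-O(ne^{-\tau})$. Since $n\le e^{\tau/2}$, the advantage is at least $1/10$ for large $k$. ∎

### A.5 Proof of Lemma 2

For a linear combination $V$ of observed variables, let $V[N]$ be its coefficient on the noise term $N$. Independence gives
$$\kappa_t(V_1,V_2,V_3)=\sum_N\psi_N'''\big((t^\top\mathbf X)[N]\big)\,V_1[N]\,V_2[N]\,V_3[N].$$

Suppose $L_1\to L_2$. The only noise term shared by $U$ and $X_2'$ is $\varepsilon_e$, and it does not enter $P$ or $X_1$. So $\alpha_0(t,U)=0$ and $\alpha(t,U)=|\lambda_e\psi_{\varepsilon_e}'''(\nu)|\ge K^{-2}$.

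Suppose $L_2\to L_1$. Then $U=X_1-\beta X_2-b^\top A^{-1}P$ shares no noise term with $X_2'$, so $\kappa_t(U,X_2',W)=0$. Linearity in the first argument gives
$$|\beta|\,\alpha\le\|w\|_1\,\alpha_0\le\sqrt{k+2}\,K\alpha_0\le K^2\alpha_0 .$$
Since $|\beta|\ge1/K$, the claim follows. ∎

### A.6 Proof of Theorem 3

**Estimation.** The value $\kappa_t$ is a polynomial in the quantities $\mathbb E[m(\mathbf X)e^{it^\top\mathbf X}]$, divided by $\varphi_{\mathbf X}(t)^3$. Here $m$ ranges over monomials of degree at most three. By R1, these quantities are bounded by $K^{O(1)}$ and are $K^{O(1)}$-Lipschitz in $t$. Their integrands have second moments at most $K$.

There are $K^{O(d+1)}$ or $K^{O(k)}$ candidates, according to the version of Step 1. In either case, the logarithm of their number is $K^{O(1)}$. Median-of-means estimation and a union bound therefore give all these quantities, and also $\Gamma$ and $\gamma$, to any fixed inverse-polynomial accuracy. This takes $K^{O(1)}$ samples and succeeds with probability at least $2/3$.

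Put $\eta_0=K^{-5}/20$. We choose the accuracy so that every $\hat\varphi_{\mathbf X}(t)$ has error at most $\eta_0$, and so that $\hat\alpha,\hat\alpha_0$ have error at most $\eta_0$ whenever $|\varphi_{\mathbf X}(t)|\ge1/(4K)$.

**The case $L_2\to L_1$.** An accepted candidate would have $|\varphi_{\mathbf X}(t)|\ge1/(4K)$ and $\alpha_0\le3\eta_0$. Lemma 2 would then give $\hat\alpha\le3K^3\eta_0+\eta_0<K^{-2}/2$. This contradicts acceptance, so the output is correct.

**The case $L_1\to L_2$.** Let $t$ witness visibility. We first check that some candidate lies within $K^{-C_0+O(1)}$ of $(t,U)$. This is immediate for the full grid.

For the surrogate grid, R2 ensures that $\hat\Gamma$ passes the singular value test. The true coefficient vector $\omega$ satisfies $\Gamma\omega=\gamma$. Its distance from the solution set of $\hat\Gamma\omega'=\hat\gamma$ is at most $2K\|\hat\Gamma\omega-\hat\gamma\|$, which is at most $K^{-C_0}$ at sufficient accuracy. Since $\|w\|\ge1$, the frequency $t$ is $w$ times a number in $[-K,K]$. So a nearby candidate exists in this case too.

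For large $C_0$, the Lipschitz bounds and Lemma 2 show that this candidate has
$$|\varphi_{\mathbf X}|\ge\frac3{4K},\qquad\alpha\ge K^{-2}-\eta_0,\qquad\alpha_0\le\eta_0 .$$
It is therefore accepted.

**Cost.** Each candidate takes time $K^{O(1)}$. The algorithm accesses the data only through expectations of functions with second moment at most $K$. Clipping their real and imaginary parts at level $K^{C_1}$ changes each expectation by at most $2K^{1-C_1}$. For a sufficiently large constant $C_1$, rescaling then gives valid statistical queries with $\eta=K^{-O(1)}$. This proves the bounds on SQ cost. ∎
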